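# Sharp error bounds and mesh conditions for the discrete approximation of nonconvex hyperbolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A semilinear hyperbolic control problem with a compact control set and integral state constraints is discretized by a Galerkin method, a semi-implicit Euler scheme and piecewise constant classical or relaxed controls. Optimal discrete controls are known to accumulate at optimal relaxed ones. We strengthen this theorem in two ways, assuming that the nonlinearity is Lipschitz, and the integrands locally Lipschitz, in the state. First, suppose that the data contain no derivatives of the state and that their control-dependent parts are Lipschitz in space and time. Put δ = Δt^{1/2} + η^{2/3} + ρ, where η is the elliptic approximation error and ρ the diameter of the control cells. For suitable constraint tolerances of order δ, every optimal discrete control is then admissible and optimal for the continuous problem up to O(δ). Second, let the data depend also on the velocity and the gradient, the nonlinearity being uniformly continuous in time. For suitable tolerances, optimal discrete controls form a minimizing sequence if the number S of time layers of the controls satisfies S(Δt^{1/2} + η^{2/3}) → 0. One-dimensional examples with linear elements show that neither the order δ nor this condition can be improved.

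**Keywords:** Optimal control, semilinear hyperbolic equations, relaxed controls, state constraints, error estimates, resonance.

## 1. Introduction

A nonconvex control problem need not attain its infimum, and its approximations are therefore compared with the relaxed problem, see Warga (1972), Roubíček (1997). For semilinear hyperbolic equations with state constraints, Chryssoverghi et al. (1998) proved that accumulation points of optimal discrete controls are optimal for the relaxed problem, and obtained a parallel result for extremal controls. Their proof, by compactness, gives no rate. The constraint tolerances in their main theorem are defined through an unknown optimal control, and the data may not contain derivatives of the state. Later convergence theorems of this type include those of Chryssoverghi et al. (2006), who admit the state gradient in the functionals, and Kokkinis (2019), both for parabolic equations.

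Rates are known for related hyperbolic problems. Trautmann et al. (2018) obtain the order 2/3 for the cost of a convex problem in one space dimension. Hante (2015) estimates the rounding error for one-dimensional first order systems with controls depending on time only, the state being left undiscretized. For the state equation alone, the order h^{2/3} of linear elements with finite energy data is known, see Zlotnik (1994) and, for semilinear equations with a time-independent operator, Cao et al. (2026). For the effect of numerical dispersion on control problems, see Zuazua (2005).

Here we keep the scheme of Chryssoverghi et al. (1998), with arbitrary control cells and with coefficients that depend on time and are only bounded in space. We assume Lipschitz dependence on the state, locally for the integrands. When the data contain no derivatives of the state and their control-dependent parts are Lipschitz in (x,t), we prove an error bound of order Δt^{1/2} + η^{2/3} + ρ, with tolerances of the same order. No convexity, second order condition or regularity of optimal controls is needed. Under a calmness condition the bound on the optimal value is two-sided. For data with Lipschitz state derivatives and d ≤ 4, the same order holds for the residual of the minimum principle.

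We also allow the equation and the functionals to contain the velocity and the gradient, as they do for controlled damping or energy costs. Oscillating controls can then resonate with the equation, and the compactness argument fails. For nonlinearities that are uniformly continuous in time, we prove convergence under the condition S(Δt^{1/2} + η^{2/3}) → 0. Finally, we show on uniform one-dimensional meshes that the order is exact and that this condition is necessary. To our knowledge, these results on the control problem are new.

Comparison with the Ritz projection of a smoothed solution is a classical technique, see Baker (1976) for the projection and Cao et al. (2026) for smoothing by a spectral cut-off. Since the domain of our operator varies with time, we smooth in time instead, both before and after projecting. Classical controls are obtained by randomized rounding, as in Raghavan and Thompson (1987).

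## 2. The continuous optimal control problems

Let Ω ⊂ ℝ^d be a bounded Lipschitz domain, I = (0,T), Q = Ω × I and V = H¹₀(Ω). The norms of V, L² = L²(Ω) and V* are written ‖·‖₁, ‖·‖₀ and ‖·‖₋₁, and ‖(v,z)‖_E := ‖v‖₁ + ‖z‖₀. The operator A(t): V → V* is given by

$$\langle A(t)v,\bar v\rangle=a(t,v,\bar v):=\sum_{i,j}\int_\Omega a_{ij}(x,t)\,\partial_jv\,\partial_i\bar v\,dx,$$

where the matrix (a_{ij}) is symmetric and uniformly elliptic, with entries in C¹(Ī, L^∞(Ω)). We fix y⁰ ∈ V and y¹ ∈ L². The letter C stands for constants independent of the controls and of the discretization.

For F ∈ L¹(I,L²) and B ∈ W^{1,1}(I,V*) with B(0) = 0, the problem

$$y''+A(t)y=F+B,\qquad y(0)=y^0,\quad y'(0)=y^1 \tag{1}$$

has a unique solution in C(Ī,V) ∩ C¹(Ī,L²), and

$$\|(y,y')(t)\|_E\le C\Big(\|(y^0,y^1)\|_E+\int_0^t(\|F\|_0+\|B'\|_{-1})\,ds\Big). \tag{2}$$

This is the usual energy estimate (see Lions and Magenes, 1972, Ch. 3), with the term ⟨B,y′⟩ integrated by parts. Let ΛF be the solution for B = 0 and zero initial data. Differentiating ‖y‖₀² + ⟨y′,A⁻¹y′⟩ for y = ΛF and applying Gronwall's inequality gives

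$$\|\Lambda F(t)\|_0\le C\int_0^t\|F\|_{-1}\,ds. \tag{3}$$

Let U ⊂ ℝ^{d′} be compact. The set R of relaxed controls consists of the weakly measurable maps from Q to the probability measures on U. It is compact and metrizable in the weak star topology (Warga, 1972). Classical controls are identified with Dirac-valued elements of R. For a function Ψ of u we write Ψ(r) := ∫_U Ψ(u) r(du), which is linear in r, and we often omit the arguments (x,t).

With ζ := (y, y_t, ∇y), the state y = y_r and the functionals are defined by

$$y''+A(t)y=f(x,t,\zeta,r),\qquad y(0)=y^0,\quad y'(0)=y^1, \tag{4}$$

$$J_m(r):=\int_Q g_m(x,t,\zeta,r)\,dx\,dt,\qquad 0\le m\le q.$$

We give J = (J₀,…,J_q) the maximum norm and set

$$\operatorname{viol}J:=\max(0,|J_1|,\dots,|J_p|,J_{p+1},\dots,J_q).$$

The continuous relaxed problem (CRP) asks for the minimum of J₀(r) subject to viol J(r) = 0. We suppose that it is feasible. The data are called *derivative-free* if f and the g_m depend on ζ through y only. This is the case treated by Chryssoverghi et al. (1998).

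The following assumption is made throughout.

**(A)** The functions f, g_m are measurable in (x,t) and continuous in (ζ,u). For some b ∈ L²(Q) and L ≥ 0,

$$|f(0,u)|\le b,\qquad |f(\zeta,u)-f(\bar\zeta,u)|\le L|\zeta-\bar\zeta|,$$

$$|g_m(0,u)|\le b^2,\qquad |g_m(\zeta,u)-g_m(\bar\zeta,u)|\le L(b+|\zeta|+|\bar\zeta|)|\zeta-\bar\zeta|.$$

The last inequality is not required in Theorem 4.1 of Chryssoverghi et al. (1998), but follows from their differentiability assumptions. By (2) and the contraction principle, (4) has a unique solution, and ‖(y_r,y_r′)(t)‖_E ≤ C.

Two further assumptions will be used only where they are named. Fix u₀ ∈ U and put f̃ := f − f|_{u=u₀} and g̃_m := g_m − g_m|_{u=u₀}.

**(B)** The data are derivative-free and, for X, X̄ ∈ Q and ℓ := 1 + |y| + |ȳ|,

$$|\tilde f(X,y,u)-\tilde f(\bar X,\bar y,u)|\le L(\ell|X-\bar X|+|y-\bar y|),$$

$$|\tilde g_m(X,y,u)-\tilde g_m(\bar X,\bar y,u)|\le L\ell(\ell|X-\bar X|+|y-\bar y|).$$

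**(C)** There is a bounded nondecreasing function ϖ with ϖ(0+) = 0 such that

$$|f(x,t,\zeta,u)-f(x,s,\zeta,u)|\le\varpi(|t-s|)(1+|\zeta|).$$

Condition (B) puts no restriction on terms that do not contain the control, such as a tracking term.

Define

$$\operatorname{Val}(\varepsilon):=\inf\{J_0(r): r\in R,\ \operatorname{viol}J(r)\le\varepsilon\},\qquad \operatorname{Val}_*:=\lim_{\varepsilon\downarrow0}\operatorname{Val}(\varepsilon).$$

Following Warga (1972), we call a sequence *minimizing* if viol J(rⁿ) → 0 and J₀(rⁿ) → Val_*. Without state constraints, Val_* = inf CRP.

For derivative-free data, J is continuous on R (Chryssoverghi et al., 1998, Lemma 2.2). Hence Val_* = min CRP, and accumulation points of minimizing sequences are optimal. In general J is not continuous. For example, on Ω = (0,π) the forcing cos kt sin kx tends weakly to zero, but the derivatives of the response t sin kt sin kx/(2k) of the wave equation do not tend to zero in L²(Q).

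## 3. The discrete optimal control problems

For each n, let Vⁿ ⊂ V be a finite-dimensional space, with dist(v,Vⁿ) → 0 for every v ∈ V. Let τ = Δt = T/N → 0, t_j = jτ and I_j = [t_j,t_{j+1}). Let {Q_k} be a finite partition of Q into Borel cells of positive measure and of diameter at most ρ → 0. The index n is usually omitted.

We denote by Rⁿ and Wⁿ the sets of relaxed and classical controls that are constant on each cell. The partition is said to have *S layers* if I is divided into S intervals and every cell is the product of a subset of Ω with one of these intervals. Set

$$\eta:=\sup_{t\in\bar I}\ \sup_{\|\psi\|_0\le1}\ \inf_{v\in V^n}\|A(t)^{-1}\psi-v\|_1,\qquad \sigma:=\tau^{1/2}+\eta^{2/3},\qquad\delta:=\sigma+\rho .$$

The functions A(t)⁻¹ψ form a relatively compact subset of V, so η → 0 (cf. Schatz and Wang, 1996). For linear elements on regular meshes of size h, uniform H² regularity gives η ≤ Ch. We may suppose that δ ≤ 1.

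Let P_t be the a(t)-orthogonal projection onto Vⁿ, and P the L²-orthogonal one. The Aubin–Nitsche argument gives ‖v − P_t v‖₀ ≤ Cη‖v − P_t v‖₁.

For r ∈ Rⁿ, the discrete state starts from y₀ = P₀y⁰, z₀ = Py¹. With ζ_j := (y_j,z_j,∇y_j), the functions y_{j+1}, z_{j+1} ∈ Vⁿ are determined by

$$y_{j+1}-y_j=\tau z_{j+1}, \tag{5}$$

$$(z_{j+1}-z_j,v)+\tau a(t_{j+1},y_{j+1},v)=\int_{I_j}(f(\zeta_j,r),v)\,dt,\qquad v\in V^n. \tag{6}$$

Note that ι := ‖(y⁰ − y₀, y¹ − z₀)‖_E → 0 and ‖y⁰ − y₀‖₀ ≤ Cη‖y⁰‖₁. We write ζ₋ = (y₋,z₋,∇y₋) for the function equal to ζ_j on I_j, and put

$$J^n_m(r):=\int_Q g_m(\zeta_-,r)\,dx\,dt.$$

Given a tolerance ε_n ≥ 0, the problems DRPⁿ and DCPⁿ consist in minimizing J₀ⁿ over Rⁿ and Wⁿ, respectively, subject to viol Jⁿ ≤ ε_n. By induction on j, Jⁿ is continuous on these compact sets. Each problem therefore has a solution whenever it is feasible.

The quality of the discretization is measured by

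$$\gamma_n:=\max\Big\{\sup_{r\in R^n}|J^n(r)-J(r)|,\ \ \sup_{r\in R}\ \min_{w\in W^n}|J^n(w)-J(r)|\Big\}. \tag{7}$$

Let ‖c‖_* := sup{⟨c,v⟩ : v ∈ Vⁿ, ‖v‖₁ ≤ 1}, so that ‖c‖_* ≤ ‖c‖₋₁.

**LEMMA 3.1** *(Stability) Let p_j, q_j, b_j ∈ Vⁿ and c_j ∈ V\* satisfy*

$$p_{j+1}-p_j=\tau q_{j+1}+\tau b_j,\qquad (q_{j+1}-q_j,v)+\tau a(t_{j+1},p_{j+1},v)=\tau\langle c_j,v\rangle$$

*for all v ∈ Vⁿ. Then*

$$\|(p_k,q_k)\|_E\le C\Big(\|(p_0,q_0)\|_E+\tau\sum_{j<k}(\|b_j\|_1+\|c_j\|_0)\Big), \tag{8}$$

$$\|p_k\|_0\le C\Big(\|p_0\|_0+\|q_0\|_*+\tau\sum_{j<k}(\|b_j\|_0+\|c_j\|_*)\Big), \tag{9}$$

*where c_j ∈ L² is assumed in (8).*

**Proof.** Let A_j: Vⁿ → Vⁿ represent a(t_j,·,·) in L². The operator 𝒜_j(p,q) := (q, −A_j p) is skew-adjoint for each of the two Hilbert norms with squares

$$(A_jp,p)+\|q\|_0^2,\qquad \|p\|_0^2+(A_j^{-1}q,q).$$

One step of the scheme applies (1 − τ𝒜_{j+1})⁻¹, which is nonexpansive in both norms of index j+1. The norms of indices j and j+1 differ by a factor of at most 1 + Cτ. They are uniformly equivalent to ‖(p,q)‖_E and ‖p‖₀ + ‖q‖_*, respectively. Iteration gives the result. ■

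By (8), (A) and the discrete Gronwall inequality, ‖(y_j,z_j)‖_E ≤ C for all r ∈ Rⁿ.

## 4. Convergence

We begin with the linear problem (1), with B = 0, and put

$$D:=\|(y^0,y^1)\|_E+\|F\|_{L^1(I,L^2)}.$$

For t < 0 set A(t) = A(0) and F(t) = 0, and continue y as a solution. Then ‖(y,y′)‖_E ≤ CD on (−∞,T]. On (−∞,0] the pair (y,y′) is an orbit of a unitary group, and so it is uniformly continuous there.

For 0 < κ ≤ 1, define the time filter

$$M\psi(t):=\int_0^\infty\kappa^{-1}e^{-s/\kappa}\,\psi(t-s)\,ds,\qquad t\le T.$$

It commutes with differentiation, is nonexpansive in L^∞ and L¹ of (−∞,t), and satisfies κ(Mψ)′ = (1 − M)ψ. Consequently,

$$\|M\psi(t)-M\psi(t-s)\|\le\frac s\kappa\sup_{(-\infty,t]}\|(1-M)\psi\|,\qquad \|\psi(t)-\psi(t-s)\|\le\Big(2+\frac s\kappa\Big)\sup_{(-\infty,t]}\|(1-M)\psi\|. \tag{10}$$

Set

$$\mu(t):=\sup_{(-\infty,t]}\|(1-M)(y,y')\|_E,\qquad \omega(\kappa):=\int_0^T\!\!\int_0^\infty\kappa^{-1}e^{-s/\kappa}\|A'(t)-A'(t-s)\|\,ds\,dt .$$

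The quantities μ(0) and ω(κ) do not depend on F, and both tend to zero with κ.

**LEMMA 4.1** *For bounded continuous ψ: (−∞,T] → V, the commutator Kψ := AMψ − M(Aψ) vanishes for t ≤ 0, and*

$$\|K\psi\|_{-1}\le C\kappa\sup\|\psi\|_1,\qquad \int_0^t\|(K\psi)'\|_{-1}\,ds\le\omega(\kappa)\sup\|\psi\|_1+C\int_0^t\sup_{(-\infty,s]}\|(1-M)\psi\|_1\,ds. \tag{11}$$

**Proof.** We have (1 + κ∂_t)(AMψ) = Aψ + κA′Mψ. Applying M gives Kψ = κM(A′Mψ), which proves the first two assertions. Further, (Kψ)′ = (1 − M)(A′Mψ). At time t, this is the average, against the kernel of M, of

$$[A'(t)-A'(t-s)]M\psi(t-s)+A'(t)[M\psi(t)-M\psi(t-s)].$$

The last assertion now follows from (10). ■

**LEMMA 4.2** *Let (y_j,z_j) solve (5), (6) with F in place of f(ζ_j,r). For t ∈ I_j,*

$$\|y(t)-y_j\|_0\le CD\sigma. \tag{12}$$

*Moreover, for σ ≤ κ ≤ 1,*

$$\|(y(t)-y_j,\,y'(t)-z_j)\|_E\le C\Big[\iota+\mu(T)+\|(1-M)F\|_{L^1(I,L^2)}+D\Big(\frac\sigma\kappa+\kappa+\omega(\kappa)\Big)\Big]. \tag{13}$$

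**Proof.** *The comparison function.* Let σ ≤ κ ≤ 1, and define

$$Y:=My,\qquad Z(t):=P_tY(t),\qquad e:=Y-Z,\qquad \tilde y:=M^2Z=M^3y-M^2e.$$

The function ỹ takes its values in Vⁿ. Since M(Ay) = MF − (My′)′, we have ‖M(Ay)‖₀ ≤ CD/κ. Now Y = A⁻¹M(Ay) + A⁻¹Ky. Céa's lemma, the definition of η and (11) therefore give ‖e‖₁ ≤ CD(η/κ + κ). Using ‖e‖₀ ≤ Cη‖e‖₁ and η ≤ σ^{3/2}, we obtain

$$\|e\|_1\le CD(\sigma/\kappa+\kappa),\qquad \|(M^2e)^{(i)}\|_0\le C\kappa^{-i}\sup\|e\|_0\le CD\sigma\kappa^{1-i},\quad i=0,1,2. \tag{14}$$

In particular, ‖ỹ″‖₀ ≤ CD/κ. Since ‖Z‖₁ ≤ CD, we also have ‖ỹ″‖₁ ≤ CD/κ².

Commuting twice gives Aỹ = M²(AZ) + MKZ + KMZ. As functionals on Vⁿ, AZ = AY = M(Ay) + Ky. Hence, on Vⁿ,

$$A\tilde y=G+B,\qquad G:=M^3(Ay),\qquad B:=M^2Ky+MKZ+KMZ. \tag{15}$$

Here ‖G′‖₋₁ ≤ CD/κ and ‖G′‖₀ ≤ CD/κ². Note that sup‖(1 − M)Z‖₁ ≤ μ(T) + 2 sup‖e‖₁, and that the same bound holds for MZ. Lemma 4.1 thus gives B(0) = 0 and

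$$\|B\|_{-1}\le CD\kappa,\qquad\int_0^T\|B'\|_{-1}\,dt\le C\big(D\omega(\kappa)+\mu(T)+\sup\|e\|_1\big). \tag{16}$$

Finally, 1 − M³ = κ∂_t(M + M² + M³), so that

$$\tilde y''+G=M^3F-(M^2e)''=F+\Phi',\qquad\Phi:=-\kappa(M+M^2+M^3)F-(M^2e)'. \tag{17}$$

*The error equations.* Put p_j := ỹ(t_j) − y_j and q_j := ỹ′(t_j) − z_j. By (15) and (17), for v ∈ Vⁿ,

$$p_{j+1}-p_j=\tau q_{j+1}+\tau b_j,$$

$$(q_{j+1}-q_j,v)+\tau a(t_{j+1},p_{j+1},v)=(\Phi(t_{j+1})-\Phi(t_j),v)+\tau\langle c_j+B(t_{j+1}),v\rangle,$$

where

$$b_j:=\frac{\tilde y(t_{j+1})-\tilde y(t_j)}\tau-\tilde y'(t_{j+1}),\qquad c_j:=G(t_{j+1})-\frac1\tau\int_{I_j}G\,dt.$$

The bounds on ỹ″ and G′, together with τ ≤ σ², give

$$\|b_j\|_0+\|c_j\|_{-1}\le CD\sigma^2/\kappa,\qquad\|b_j\|_1+\|c_j\|_0\le CD\sigma^2/\kappa^2. \tag{18}$$

*Proof of (12).* Take κ = σ and replace q_j by q̂_j := q_j − PΦ(t_j). This removes Φ from the second equation and adds PΦ(t_{j+1}) to b_j. For i = 1, 2, 3, with norms taken in L¹(I,L²),

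$$\tau\sum_j\|M^iF(t_{j+1})\|_0\le\|M^iF\|+\tau\|(M^iF)'\|\le(1+2\tau/\kappa)D\le 3D.$$

With (14), this gives τ Σ_j ‖Φ(t_{j+1})‖₀ ≤ CDσ.

We also have ‖ỹ − y‖₀ ≤ CDσ, and hence ‖p₀‖₀ ≤ CDσ. On Vⁿ, the element q̂₀ acts as (M³ − 1)y′(0). Since y″ = −Ay for t < 0, it follows that ‖q̂₀‖_* ≤ CDσ. By (9), (16) and (18), ‖p_j‖₀ ≤ CDσ. As ‖y(t) − y(t_j)‖₀ ≤ CDτ on I_j, we get (12).

*Proof of (13).* Define β(t) ∈ Vⁿ by a(t,β(t),v) = ⟨B(t),v⟩ for v ∈ Vⁿ. Then

$$\beta(0)=0,\qquad \|\beta\|_1\le CD\kappa,\qquad \|\beta'\|_1\le C(\|B'\|_{-1}+D\kappa).$$

Replace p_j by p_j − β(t_j). This removes B from the second equation and subtracts β(t_{j+1}) − β(t_j) from τb_j. By (14) and (17),

$$\|\Phi'\|_{L^1(I,L^2)}\le3\|(1-M)F\|_{L^1(I,L^2)}+CD\sigma/\kappa,$$

$$\|(\tilde y-y,\ \tilde y'-y')\|_E\le3\mu(T)+CD(\sigma/\kappa+\kappa).$$

Now (8), (14), (16) and (18) give (13) at t = t_j. Since τ ≤ κ, inequality (10) extends it to I_j. ■

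**LEMMA 4.3** *(Uniform consistency)*

*(i) For derivative-free data, ‖y_r(t) − y₋(t)‖₀ ≤ Cσ and |Jⁿ(r) − J(r)| ≤ Cσ for all r ∈ Rⁿ.*

*(ii) Suppose that (C) holds, that the partitions have S_n layers, and that S_nσ_n → 0. Then sup_t‖ζ_r(t) − ζ₋(t)‖₀ → 0 and |Jⁿ(r) − J(r)| → 0, uniformly for r ∈ Rⁿ.*

**Proof.** Put F := f(ζ_r,r), so that D ≤ C. Let (ŷ_j,ẑ_j) be the linear discrete solution of Lemma 4.2, and ζ̂_j := (ŷ_j,ẑ_j,∇ŷ_j). The difference (y_j − ŷ_j, z_j − ẑ_j) satisfies the equations of Lemma 3.1 with zero initial values, b_j = 0 and

$$\|c_j\|_0\le L\|\zeta_j-\hat\zeta_j\|_0+L\sup_{t\in I_j}\|\hat\zeta_j-\zeta_r(t)\|_0 .$$

For derivative-free data, ζ may be replaced by y in this bound. By (8) and the discrete Gronwall inequality, the error of the nonlinear scheme is at most C times that of the linear one. By (A), the same is true of the error in the functionals. Thus (12) proves (i).

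For (ii) we must show that the right side of (13) tends to zero. The function (1 − M)y solves a linear problem with right side (1 − M)F − Ky. By (2) and (11),

$$\mu(t)\le C\Big(\mu(0)+\omega(\kappa)+\int_0^t\|(1-M)F\|_0\,dt'+\int_0^t\mu\,dt'\Big).$$

Assumptions (A) and (C) imply ‖F(t)‖₀ ≤ C. Fix s > 0. For all t′ ∈ I outside a set of measure at most Ss, the times t′ − s and t′ belong to the same layer. For such t′, (A), (C) and (10) give

$$\|F(t')-F(t'-s)\|_0\le C\big(\varpi(s)+(2+s/\kappa)\mu(t')\big).$$

Integrating in t′ and averaging in s, we find

$$\int_0^t\|(1-M)F\|_0\,dt'\le C\Big(S\kappa+\int_0^\infty e^{-s}\varpi(\kappa s)\,ds+\int_0^t\mu\,dt'\Big).$$

Gronwall's inequality now yields

$$\mu(T)+\|(1-M)F\|_{L^1(I,L^2)}\le CS\kappa+o(1)\qquad(\kappa\to0),$$

where the term o(1) is independent of r and n. Choose κ = (σ/S)^{1/2}. Then κ → 0, κ ≥ σ for large n, and Sκ = σ/κ = (Sσ)^{1/2} → 0. This proves (ii). ■

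**LEMMA 4.4** *(Control approximation) For every r ∈ R there are wⁿ ∈ Wⁿ with J(wⁿ) → J(r). Under (B) they can be chosen so that |J(wⁿ) − J(r)| ≤ Cρ.*

**Proof.** Let Π denote averaging over the cells, and put ζ := ζ_r. Choose w ∈ Wⁿ at random, its values on the cells being independent, with laws given by Πr. Write

$$\xi:=f(\zeta,w-r)=\bar\xi+\sum_k\xi_k,\qquad\bar\xi:=f(\zeta,\Pi r-r),\qquad\xi_k:=1_{Q_k}f(\zeta,w-\Pi r).$$

The ξ_k are independent, have mean zero, and satisfy Σ_k‖ξ_k‖²_{L²(Q)} ≤ C. We have

$$y_w-y_r=\Lambda\xi+\Lambda[f(\zeta_w,w)-f(\zeta,w)].$$

Hence (2), (A) and Gronwall's inequality give

$$|J(w)-J(r)|\le C\|\Lambda\xi\|_{\mathcal H}+\sum_m\Big|\int_Qg_m(\zeta,\Pi r-r)\Big|+\sum_m\Big|\int_Qg_m(\zeta,w-\Pi r)\Big|. \tag{19}$$

Here 𝓗 = H¹(Q) in general, and we may take 𝓗 = L²(Q) for derivative-free data. Put Γ := max_{m,u}|g̃_m(ζ,u)| ∈ L¹(Q). By independence,

$$\mathbb E\Big\|\sum_k\Lambda\xi_k\Big\|_{\mathcal H}^2=\sum_k\mathbb E\|\Lambda\xi_k\|^2_{\mathcal H},\qquad \mathbb E\Big|\int_Qg_m(\zeta,w-\Pi r)\Big|^2\le C\max_k\int_{Q_k}\Gamma. \tag{20}$$

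It suffices to bound the expectation of (19), since some realization of w does at least as well.

*The general case.* Each ξ_k is supported in a time interval of length ρ. By (2),

$$\|\Lambda\xi_k\|_{H^1(Q)}\le C\rho^{1/2}\|\xi_k\|_{L^2(Q)}.$$

Thus both quantities in (20) tend to zero. For Ψ ∈ C(U) we have Ψ(Πr) = ΠΨ(r) → Ψ(r) in L²(Q). The maps f(ζ,·) and g_m(ζ,·) belong to L²(Q,C(U)) and L¹(Q,C(U)), respectively. Approximating them by simple functions shows that ξ̄ → 0 in L²(Q) and ∫_Q g_m(ζ,Πr − r) → 0. This proves the first assertion.

*The case (B).* Here |f̃| ≤ C(1 + |y|) and |g̃_m| ≤ C(1 + y²). We first note that

$$\|v-\Pi v\|_{L^2(Q)}\le C\rho\|v\|_{H^1(Q)}$$

for arbitrary cells. Indeed, extend v to ℝ^{d+1}, tile this space with cubes of side ρ, and assign each cell to one cube that it meets. The cells assigned to a cube lie in the concentric cube of side 3ρ. Apply Poincaré's inequality on these larger cubes, which have bounded overlap, and recall that Πv is the best cellwise constant approximation of v.

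Let X̄(X) be a fixed point of the cell containing X. An integrand that is independent of u, or constant in X on each cell, has zero integral against Πr − r. For y bounded in H¹(Q) and φ ∈ H¹(Q), we may therefore replace φf(X,y,u) by

$$\varphi\,\tilde f(X,y,u)-(\Pi\varphi)\,\tilde f(\bar X,\Pi y,u),$$

and treat g_m likewise. Then (B) and the Cauchy–Schwarz inequality give, for every r ∈ R,

$$\Big|\int_Q\varphi f(y,\Pi r-r)\Big|\le C\rho\|\varphi\|_{H^1(Q)},\qquad\Big|\int_Qg_m(y,\Pi r-r)\Big|\le C\rho. \tag{21}$$

The adjoint of Λ is the backward solution operator, which maps L²(Q) boundedly into H¹(Q) by (2). Hence ‖Λξ̄‖_{L²(Q)} ≤ Cρ.

If O ⊂ Ω has diameter at most ρ, then ∫_O v² ≤ Cρ‖v‖₁² for v ∈ V. This follows by extending v by zero and integrating v² ≤ C∫|∂₁v|²dx₁ over a slab of width ρ. By duality, ‖ξ_k(t)‖₋₁ ≤ Cρ^{1/2}‖ξ_k(t)‖₀. Together with (3), this gives

$$\|\Lambda\xi_k\|_{L^2(Q)}\le C\rho\|\xi_k\|_{L^2(Q)}.$$

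The same slab inequality gives ∫_{Q_k}Γ ≤ C∫_{Q_k}(1 + y_r²) ≤ Cρ². Both quantities in (20) are thus at most Cρ², and the second assertion follows. ■

We can now state the main result. Recall that (A) and the feasibility of the CRP are assumed.

**THEOREM 4.1**

*(a) For derivative-free data, γ_n → 0. Under (B),*

$$\gamma_n\le C_0\,\delta_n=C_0(\Delta t^{1/2}+\eta^{2/3}+\rho),$$

*with C₀ independent of n. No relation between the three mesh parameters is required.*

*(b) For general data satisfying (C), and partitions with S_n layers, γ_n → 0 provided that*

$$S_n(\Delta t^{1/2}+\eta^{2/3})\to0. \tag{22}$$

*(c) If ε_n ≥ γ_n, then the DCPⁿ and the DRPⁿ have solutions. Every solution rⁿ of either problem satisfies*

$$\operatorname{viol}J(r^n)\le\varepsilon_n+\gamma_n,\qquad J_0(r^n)\le\operatorname{Val}_*+2\gamma_n, \tag{23}$$

$$\operatorname{Val}(\varepsilon_n+\gamma_n)-\gamma_n\le J_0^n(r^n)\le\operatorname{Val}_*+\gamma_n. \tag{24}$$

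*If moreover ε_n → 0, then {rⁿ} is minimizing and J₀ⁿ(rⁿ) → Val_\*.*

**Proof.** The first supremum in (7) is estimated in Lemma 4.3. The second is at most the first plus

$$\sup_{r\in R}\ \inf_{w\in W^n}|J(w)-J(r)|.$$

Under (B), this quantity is at most Cρ by Lemma 4.4. In general it tends to zero, as we see by applying Lemma 4.4 to a finite ε-net of the bounded set J(R) ⊂ ℝ^{q+1}. This proves (a) and (b).

For (c), take a minimizing sequence {r_i}, and choose w_i ∈ Wⁿ with |Jⁿ(w_i) − J(r_i)| ≤ γ_n. The function viol is 1-Lipschitz. Hence any accumulation point w ∈ Wⁿ of {w_i} satisfies

$$\operatorname{viol}J^n(w)\le\gamma_n\le\varepsilon_n,\qquad J_0^n(w)\le\operatorname{Val}_*+\gamma_n.$$

Both discrete problems are therefore feasible, and the upper bound in (24) holds. Since |J(rⁿ) − Jⁿ(rⁿ)| ≤ γ_n, we obtain (23). In particular J₀(rⁿ) ≥ Val(ε_n + γ_n), which gives the lower bound in (24). The last assertion follows by passing to the limit. ■

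Under (B), we may thus take ε_n = C₁δ_n with any C₁ ≥ C₀. Every optimal discrete control then satisfies

$$\operatorname{viol}J(r^n)\le C\delta_n,\qquad J_0(r^n)\le\min\mathrm{CRP}+C\delta_n.$$

Suppose in addition that the CRP is calm (cf. Clarke, 1983), that is, Val(ε) ≥ Val(0) − Cε for small ε. This is automatic without state constraints. Then (24) gives, for large n,

$$|J_0^n(r^n)-\min\mathrm{CRP}|\le C\delta_n .$$

We turn to extremal controls, for derivative-free data. Given multipliers with Σ|λ_m| = 1, put g := Σλ_m g_m and H(y,φ,u) := φf(y,u) + g(y,u). For r ∈ Rⁿ and y = y_r, the continuous adjoint state solves

$$\varphi''+A(t)\varphi=f_y(y,r)\varphi+g_y(y,r),\qquad\varphi(T)=\varphi'(T)=0.$$

The discrete adjoint state φ_j ∈ Vⁿ is given by φ_N = φ_{N+1} = 0 and

$$\tau^{-2}(\varphi_j-2\varphi_{j+1}+\varphi_{j+2},v)+a(t_j,\varphi_j,v)=\frac1\tau\int_{I_j}(f_y(y_j,r)\varphi_{j+1}+g_y(y_j,r),v)\,dt,\qquad v\in V^n.$$

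Let φ₊ equal φ_{j+1} on I_j. The discrete minimum principle of Chryssoverghi et al. (1998) reads

$$\int_{Q_k}H(y_-,\varphi_+,r)=\min_{u\in U}\int_{Q_k}H(y_-,\varphi_+,u)\qquad\text{for every }k. \tag{25}$$

**THEOREM 4.2** *Suppose that (B) holds, that d ≤ 4, and that the derivatives of f and g_m with respect to y exist, are continuous in (y,u) and are uniformly Lipschitz in y. If r ∈ Rⁿ satisfies (25), then*

$$0\le\int_Q\Big[H(y,\varphi,r)-\min_{u\in U}H(y,\varphi,u)\Big]dx\,dt\le C\delta_n,$$

*with C independent of the multipliers.*

**Proof.** By (A) and (2), ‖(φ,φ′)‖_E ≤ C. After reversal of time, the discrete adjoint equation is a scheme of the form (5), (6). Let φ̂_j be its solution for the fixed right side f_y(y,r)φ + g_y(y,r). By (12), ‖φ(t) − φ̂_{j+1}‖₀ ≤ Cσ on I_j.

The difference φ_j − φ̂_j solves the same scheme, with right side equal to the mean over I_j of

$$f_y(y_j,r)(\varphi_{j+1}-\varphi)+[f_y(y_j,r)-f_y(y,r)]\varphi+g_y(y_j,r)-g_y(y,r).$$

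Since V ⊂ L⁴(Ω), Lemma 4.3(i) bounds the V* norm of this expression by C‖φ_{j+1} − φ̂_{j+1}‖₀ + Cσ. By (9) and the discrete Gronwall inequality, ‖φ − φ₊‖₀ ≤ Cσ.

It follows that ∫_Q H(y₋,φ₊,·) and ∫_Q H(y,φ,·) differ by at most Cσ, uniformly on R. For any r̄ ∈ R, (25) and (21) now give

$$\int_QH(y,\varphi,r-\bar r)\le\int_QH(y_-,\varphi_+,r-\Pi\bar r)+C\sigma+\int_QH(y,\varphi,\Pi\bar r-\bar r)\le C(\sigma+\rho).$$

Take for r̄ a measurable pointwise minimizer of H(y,φ,·). ■

By Lemma 4.3(i), the discrete constraints and transversality conditions also carry over to the continuous problem, with errors of at most ε_n + Cσ_n.

## 5. Sharpness

In this section Ω = (0,π), T = 3π, A = −∂²/∂x², y⁰ = y¹ = 0, and there are no state constraints. We use linear elements on a uniform mesh of size h. The cells are the products of the mesh intervals with S equal time intervals of length θ. The parameters h, τ, θ tend to zero in an arbitrary way. With σ̂ := τ^{1/2} + h^{2/3}, we have σ ≤ Cσ̂ and δ ≤ C(σ̂ + θ).

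Take U = [−1,1], and let f = u sin t for t < π and f = 0 for t ≥ π. Consider the two functionals

$$\Psi_0(r):=\int_\pi^{3\pi}\!\!\int_0^\pi|y|\,\sin t\,dx\,dt,\qquad\Psi_1(r):=\int_\pi^{3\pi}\!\!\int_0^\pi|y_t|\,\sin t\,dx\,dt .$$

Assumptions (A) and (C) hold for both, and (B) holds for Ψ₀. For t ≥ π, the sine expansion of y shows that y(π − x, t + π) = −y(x,t). Hence

$$\Psi_0(r)=\Psi_1(r)=0\qquad\text{for every }r\in R. \tag{26}$$

The discrete controls can exploit the fact that the scheme lacks this symmetry.

**LEMMA 5.1** *If Sσ̂ ≥ c₀ > 0 for all n, then*

$$\limsup_n\ \hat\sigma^{-1}\min_{W^n}\Psi_0^n<0,\qquad\limsup_n\ \min_{W^n}\Psi_1^n<0.$$

**Proof.** It suffices to find, within any subsequence, a further subsequence and controls along which the quantity in question has a negative limit.

Fix c > 0 and let k := ⌈c/σ̂⌉. We may suppose that

$$k^2\tau\to\alpha,\qquad k^3h^2\to\beta,\qquad k\theta\to\vartheta.$$

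Then α^{1/2} + β^{1/3} = c and ϑ ≤ Tc/c₀. For l = 1, 3, put ν_l := −l²α/2 + i l³β/24. We take c so small that 3ϑ < 1, β < 1 and |ν_l| < 1.

Let (x̄,t̄) be the centre of the cell containing (x,t), and consider the control

$$w:=\sum_{l=1,3}\epsilon_l\cos(lk\bar t+\phi_l)\sin(lk\bar x),\qquad\epsilon_l\ge0,\quad\epsilon_1+\epsilon_3\le1 .$$

The nodal interpolant v_l of sin lkx is an eigenvector of the discrete operator. Its eigenvalue λ_l² satisfies

$$\lambda_l^2=\frac{6(1-\cos lkh)}{h^2(2+\cos lkh)},\qquad\lambda_l=lk+\frac{l^3\beta}{24}+o(1).$$

The L² projection of sin lkx̄ onto Vⁿ is

$$\frac{3\cos(lkh/2)}{2+\cos lkh}\,v_l=(1+o(1))\,v_l.$$

Thus y_j = Σ_l Y_{lj}v_l and z_j = Σ_l Z_{lj}v_l. The complex amplitudes Ξ_{lj} := Z_{lj} + iλ_l Y_{lj} satisfy

$$(1-i\lambda_l\tau)\,\Xi_{l,j+1}=\Xi_{lj}+(1+o(1))\,\epsilon_l\int_{I_j\cap(0,\pi)}\cos(lk\bar t+\phi_l)\sin t\,dt .$$

Expanding the logarithm gives, uniformly in j,

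$$(1-i\lambda_l\tau)^{-j}=e^{(ilk+\nu_l)t_j}+o(1).$$

The integral of e^{−ilkt}cos(lkt̄ + φ_l) over the time interval with centre t̄ equals

$$\frac{\sin(lk\theta/2)}{lk}\big(e^{i\phi_l}+e^{-i\phi_l}e^{-2ilk\bar t}\big).$$

The partial sums of the second term are geometric and are O(1/k). The integrand therefore converges weakly to e^{iφ_l} sin(lϑ/2)/(lϑ), the quotient being 1/2 if ϑ = 0. Summing the recursion, and using kτ → 0, we obtain uniformly for t ∈ I_j ∩ [π,3π]

$$\Xi_{lj}=\epsilon_le^{i\phi_l}\,\frac{\sin(l\vartheta/2)}{l\vartheta}\,\frac{1+e^{-\pi\nu_l}}{1+\nu_l^2}\,e^{(ilk+\nu_l)t}+o(1).$$

Both quotients are nonzero. Given sufficiently small D₁, D₃ ∈ ℂ, we can therefore choose ϵ_l and φ_l so that whichever we wish of z₋ and ky₋ equals

$$\sum_{l=1,3}\operatorname{Re}\big(D_le^{(ilk+\nu_l)t}\big)\sin lkx+o(1)$$

uniformly on Ω × [π,3π]. By periodic averaging, Ψ₁ⁿ(w) or kΨ₀ⁿ(w), respectively, tends to

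$$\pi\int_\pi^{3\pi}m(t)\sin t\,dt, \tag{27}$$

where m(t) is the mean over (s,ξ) ∈ (0,2π)² of

$$\Big|\sum_{l=1,3}\operatorname{Re}\big(D_le^{ils+\nu_lt}\big)\sin l\xi\Big|.$$

Since kσ̂ → c, it remains to make (27) negative.

If α > 0, take D₁ ≠ 0 and D₃ = 0. Then m(t) = 4π⁻²|D₁|e^{−αt/2} is strictly decreasing, and (27) is negative.

If α = 0, then 0 < β < 1. Take D₁ > 0 and D₃ = ϵD₁e^{iφ}. After a translation in s, m(t)/D₁ is the mean of

$$|\cos s\,\sin\xi+\epsilon\cos(3s+\phi+\beta t)\sin3\xi|.$$

We expand in ϵ and use the third Fourier coefficients of sign(cos s) and sign(sin ξ). This gives, uniformly in t,

$$\frac{m(t)}{D_1}=\frac4{\pi^2}-\frac{4\epsilon}{9\pi^2}\cos(\phi+\beta t)+o(\epsilon).$$

The constant term contributes nothing to (27), while

$$\int_\pi^{3\pi}e^{i\beta t}\sin t\,dt=\frac{e^{3\pi i\beta}-e^{\pi i\beta}}{1-\beta^2}\ne0 .$$

Hence (27) is negative for a suitable φ and small ϵ > 0. ■

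**THEOREM 5.1** *Consider any sequence of discretizations of the above form, and either the classical or the relaxed discrete problems.*

*(a) There are two fixed problems satisfying (A) and (B) such that, for some c > 0 and all large n, the error in the optimal value of at least one of them is at least cδ_n.*

*(b) Suppose that (22) fails. Then there is a problem satisfying (A) and (C) whose CRP has a unique solution, with value zero, and for which the following holds. For some c > 0 and along a subsequence, all optimal discrete controls satisfy*

$$J_0^n(r^n)\le-c,\qquad J_0(r^n)\ge c,$$

*and no accumulation point of this subsequence is optimal for the CRP.*

**Proof.** (a) The first problem has the cost Ψ₀. The second has U = [0,T], f = 0 and g₀ = |u − t|. Both continuous values are zero.

The discrete value of the second problem is πTθ/4. This is at least cδ for those n with θ > σ̂. For the remaining n we have Sσ̂ ≥ T and δ ≤ Cσ̂, and Lemma 5.1 applies to the first problem.

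(b) Along a subsequence, Sσ̂ ≥ c₀ > 0. By Lemma 5.1, min_{Wⁿ}Ψ₁ⁿ ≤ −2c₁ < 0 for all large n in this subsequence. Put

$$N_2(r):=\int_Q\int_Uu^2\,r(du)\,dx\,dt,\qquad J_0:=\Psi_1+\frac{c_1}{|Q|}N_2.$$

By (26), J₀ = c₁N₂/|Q| on R. This functional is continuous, and its only minimizer is the zero control.

The discrete optimal values are at most −c₁, so Ψ₁ⁿ(rⁿ) ≤ −c₁. On the other hand, (8) gives |Ψ₁ⁿ(rⁿ)| ≤ CN₂(rⁿ)^{1/2}. Hence N₂(rⁿ) is bounded away from zero, and all the assertions follow. ■

## 6. Final comments

For the meshes of Section 5, Theorems 4.1 and 5.1 show that (22) is necessary and sufficient for the optimal values to converge for all data satisfying (A) and (C). In particular, it is unsafe to let the control switch at every time step when the cost involves the velocity. Condition (22) restricts only the number of time layers, and the spatial control mesh may be arbitrarily fine.

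The term Δt^{1/2} reflects the numerical damping of the scheme, and the term h^{2/3} its dispersion. These correspond to the two cases α > 0 and α = 0 in Lemma 5.1.

Some questions remain open. For data containing derivatives of the state we obtain no rate, and hence no explicit tolerances when state constraints are present. The integrands in Section 5 are only Lipschitz, so a higher order for a fixed problem with smooth data is not excluded. Nonlinearities of superlinear growth are not covered.

## References

BAKER, G.A. (1976) Error estimates for finite element methods for second order hyperbolic equations. *SIAM Journal on Numerical Analysis*, 13, 564–576.

CAO, J., DÖRICH, B., HOCHBRUCK, M. and LI, B. (2026) Finite element exponential integration for rough solutions of nonlinear wave equations. Part I: Dirichlet boundary conditions on polygonal and polyhedral domains. arXiv:2607.16511.

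CHRYSSOVERGHI, I., BACOPOULOS, A., COLETSOS, J. and KOKKINIS, B. (1998) Discrete approximation of nonconvex hyperbolic optimal control problems with state constraints. *Control and Cybernetics*, 27, No. 1.

CHRYSSOVERGHI, I., COLETSOS, J., GEISER, J. and KOKKINIS, B. (2006) Discretization-optimization methods for nonlinear parabolic relaxed optimal control problems with state constraints. Preprint, Institut für Mathematik, Humboldt-Universität zu Berlin.

CLARKE, F.H. (1983) *Optimization and Nonsmooth Analysis*, Wiley, New York.

HANTE, F.M. (2015) Relaxation methods for hyperbolic PDE mixed-integer optimal control problems. arXiv:1509.04052.

KOKKINIS, B. (2019) A relaxation approach to discretization of boundary optimal control problems of semilinear parabolic equations. *International Journal of Numerical Analysis and Modeling*, 16, 731–744.

LIONS, J.L. and MAGENES, E. (1972) *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, Berlin.

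RAGHAVAN, P. and THOMPSON, C.D. (1987) Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 365–374.

ROUBÍČEK, T. (1997) *Relaxation in Optimization Theory and Variational Calculus*, W. de Gruyter, Berlin.

SCHATZ, A.H. and WANG, J. (1996) Some new error estimates for Ritz–Galerkin methods with minimal regularity assumptions. *Mathematics of Computation*, 65, 19–27.

TRAUTMANN, P., VEXLER, B. and ZLOTNIK, A. (2018) Finite element error analysis for measure-valued optimal control problems governed by a 1D wave equation with variable coefficients. *Mathematical Control and Related Fields*, 8, 411–449.

WARGA, J. (1972) *Optimal Control of Differential and Functional Equations*, Academic Press, New York.

ZLOTNIK, A.A. (1994) Convergence rate estimates of finite-element methods for second-order hyperbolic equations. In: G.I. Marchuk, ed., *Numerical Methods and Applications*, CRC Press, Boca Raton, 155–220.

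ZUAZUA, E. (2005) Propagation, observation, and control of waves approximated by finite difference methods. *SIAM Review*, 47, 197–243.
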